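\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\topr}{\xrightarrow{\pr}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of Consistency for\\ Score-Based Tail-Index Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Bladt and {\O}hlenschl{\ae}ger that maximizing a strictly proper score over normalized upper order statistics estimates the tail index consistently. One uniform random variable is used both to select one of these order statistics and to generate its Pareto limit. The error of the empirical score is then bounded, for all parameter values at once, by a single expectation, which is controlled by the mean and variance of an exceedance count. The argument needs neither the limit theory of residual estimators nor a covering of the parameter space. It also applies to observations with bounded heterogeneous scales.

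\medskip
\noindent\textbf{Keywords and phrases:} consistency, coupling, proper scoring rules, tail index.
\end{abstract}

\section{Introduction}

The cost of insuring a heavy-tailed risk depends largely on how quickly the probability of a large claim decays, and this decay is measured by the tail index. Proper scoring rules are the usual means of comparing predictive distributions \cite{GR}, but expected scores of the full distribution cannot reliably separate tail indices \cite{BS}. Bladt and {\O}hlenschl{\ae}ger \cite{BO} therefore score Pareto distributions against the $k$ largest observations, each divided by the next largest one. The main theorem proved in their paper, \cite[Theorem~9]{BO}, states that the best-scoring Pareto index is consistent. For the logarithmic score, this index is the Hill estimator \cite{Hill} projected onto the parameter interval.

The proof in \cite{BO} has three layers. Convergence of the score at a fixed parameter is imported from the theory of residual estimators of Segers \cite[Theorem~2.1]{Segers}. It is then made uniform in \cite[Lemma~10]{BO}, by introducing local oscillations of the score, verifying their regularity, covering the parameter interval by finitely many balls and applying Segers' theorem twice on each ball. The standard argument for $M$-estimators \cite[Theorem~5.7]{vdV} finishes the proof.

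We replace the first two layers by one elementary lemma. The empirical score is the expected score at a randomly selected normalized order statistic. If the same uniform variable makes the selection and generates the Pareto limit, then the two variables are close in probability. The supremum over the parameter can now be moved inside the expectation, so that uniform convergence takes no more work than pointwise convergence.

The ingredients are classical. Locating order statistics by counting exceedances is how Resnick and St\u{a}ric\u{a} \cite{RS} treat the Hill estimator; see also \cite[Chapter~4]{Resnick}. Drees \cite{Drees} studies estimators as functionals of the tail empirical quantile function, and our tail estimate is a crude form of Potter's bound \cite[Theorem~1.5.6]{BGT}. Uniformity of weak convergence over equicontinuous classes goes back to Ranga Rao \cite{Rao}, and using a common uniform variable is the familiar quantile form of Skorokhod's representation. Closest in spirit is the coupling method of Bobbia, Dombry and Varron \cite{BDV}. They condition on the threshold and compare the exceedances with a Pareto sample of size $k$ in Wasserstein distance, which is suited to Lipschitz statistics. Here one exceedance is compared with one Pareto variable, and the score need only be continuous. None of these results is invoked in our proofs.

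Our contribution is thus a direct proof of the theorem at full strength, starting from the definition of regular variation. As by-products, we recover Segers' consistency theorem in the form used in \cite{BO}, and we cover the heterogeneous scales examined there by simulation.

Section~\ref{sec:pre} fixes the notation and Section~\ref{sec:method} constructs the coupling. Section~\ref{sec:main} contains the theorem and its proof, and Section~\ref{sec:further} gives the two by-products.

\section{Background and Preliminaries}\label{sec:pre}

\subsection{Proper Scoring Rules}

A scoring rule assigns a reward $S(F,y)$ to the forecast $F$ when $y$ is observed. It is \emph{strictly proper} on a class of distributions if
\[
\E[S(F,Y)]<\E[S(H,Y)],\qquad Y\sim H,
\]
for all distinct $F,H$ in the class. We need this property only for the Pareto distributions $F_\gamma(z)=1-z^{-1/\gamma}$, $z\ge1$, with $\gamma$ in a compact interval $\Gamma=[\gamma_L,\gamma_U]\subset(0,\infty)$.

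\subsection{Extreme Value Setting}

Let $Y_1,\dots,Y_n$ be i.i.d.\ with distribution function $G$ and order statistics $Y_{n,1}\le\dots\le Y_{n,n}$. The tail $\bar G=1-G$ is assumed to be positive and regularly varying: for some $\gamma_G>0$,
\begin{equation}\label{eq:RV}
\lim_{t\to\infty}\frac{\bar G(tx)}{\bar G(t)}=x^{-1/\gamma_G},\qquad x>0 .
\end{equation}
We allow $G$ to have atoms. All limits in $n$ are taken along integers $k=k(n)<n$ with $k\to\infty$ and $k/n\to0$. Put
\[
b=b_n:=\inf\{y:\bar G(y)\le k/n\}.
\]
Then $b\to\infty$, and we take $n$ large enough that $b>0$.

\section{Methodology: Coupling the Empirical and Limiting Scores}\label{sec:method}

With $Y^\circ\sim F_{\gamma_G}$, the empirical and limiting scores are
\[
S_k(\gamma):=\frac1k\sum_{i=1}^kS\left(F_\gamma,\frac{Y_{n,n-i+1}}{Y_{n,n-k}}\right),
\qquad
M(\gamma):=\E[S(F_\gamma,Y^\circ)].
\]
The estimator $\hat\gamma_k$ is any measurable choice of maximizer of $S_k$ over $\Gamma$. If $Y_{n,n-k}\le0$, both $S_k$ and $\hat\gamma_k$ may be defined arbitrarily.

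Define
\[
X_n(u):=\frac{Y_{n,n-\lfloor ku\rfloor}}{b},\quad 0<u\le1,
\qquad
B_n:=\{X_n(1)>1/2\}.
\]
Let $V$ be uniform on $(0,1)$ and independent of the sample, and set
\[
Y^\circ:=V^{-\gamma_G},
\qquad
Z_n:=\begin{cases}X_n(V)/X_n(1)&\text{on }B_n,\\ 1&\text{otherwise.}\end{cases}
\]
Both variables take values in $[1,\infty)$, and $Y^\circ\sim F_{\gamma_G}$. Write $\E_V$ for integration over $V$ with the sample held fixed. Since $\lfloor kV\rfloor$ is uniform on $\{0,\dots,k-1\}$, on $B_n$ we have
\begin{equation}\label{eq:coupling}
S_k(\gamma)-M(\gamma)=\E_V\big[S(F_\gamma,Z_n)-S(F_\gamma,Y^\circ)\big],\qquad\gamma\in\Gamma .
\end{equation}
The point of this identity is that the pair $(Z_n,Y^\circ)$ does not depend on $\gamma$.

\section{Asymptotic Results}

\subsection{Consistency of the Score-Optimizing Estimator}\label{sec:main}

\begin{theorem}[Bladt and {\O}hlenschl{\ae}ger]\label{thm:main}
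Assume \eqref{eq:RV} with $\gamma_G\in\Gamma$. Let $S$ be strictly proper, let $(\gamma,z)\mapsto S(F_\gamma,z)$ be continuous on $\Gamma\times[1,\infty)$, and suppose that
\begin{equation}\label{eq:envelope}
\sup_{\gamma\in\Gamma}|S(F_\gamma,z)|\le Az^{(1-\delta)/\gamma_G},\qquad z\ge1,
\end{equation}
for some $A>0$ and $\delta\in(0,1)$. If $k\to\infty$ and $k/n\to0$, then $\hat\gamma_k\topr\gamma_G$.
\end{theorem}

The statement in \cite{BO} expresses \eqref{eq:envelope} through an intermediate function $D$. It also takes $\gamma_G$ in the interior of $\Gamma$ and imposes Assumption~3 of that paper, neither of which is needed here. All the extreme value theory that we use is in the next lemma, which does not involve the score.

\begin{lemma}\label{lem}
We have $\pr(B_n)\to1$ and $Z_n\topr Y^\circ$. Moreover, if $0<q<1/\gamma_G$, then for all large $n$,
\begin{equation}\label{eq:tail}
\pr(Z_n>z)\le(4/z)^q\qquad\text{for all }z\ge2 .
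\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem}]
For $x>0$, the scaled binomial count $N_n(x):=k^{-1}\#\{i\le n:Y_i>bx\}$ has mean $m_n(x):=(n/k)\bar G(bx)$ and variance at most $m_n(x)/k$. Furthermore,
\begin{equation}\label{eq:switch}
X_n(u)>x\iff N_n(x)>u,
\end{equation}
since both sides say that at least $\lfloor ku\rfloor+1$ observations exceed $bx$.

For $0<c<1$, the definition of $b$ and right-continuity of $\bar G$ give $m_n(1)\le1<m_n(c)$. Hence
\[
1\ge m_n(1)\ge m_n(1)/m_n(c)\to c^{1/\gamma_G}.
\]
Letting $c\uparrow1$ shows that $m_n(1)\to1$, so $m_n(x)\to x^{-1/\gamma_G}$ by \eqref{eq:RV}. Chebyshev's inequality now gives $N_n(x)\topr x^{-1/\gamma_G}$. By \eqref{eq:switch}, $\pr(X_n(u)>x)$ tends to $1$ if $x<u^{-\gamma_G}$ and to $0$ if $x>u^{-\gamma_G}$. That is,
\[
X_n(u)\topr u^{-\gamma_G},\qquad 0<u\le1 .
\]
In particular, $X_n(1)\topr1$ and $\pr(B_n)\to1$. Integrating $\pr(|X_n(u)-u^{-\gamma_G}|>\varepsilon)$ over $u$ gives $X_n(V)\topr Y^\circ$ by bounded convergence. Therefore $Z_n\topr Y^\circ$.

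For large $n$, \eqref{eq:RV} gives $\bar G(2t)\le2^{-q}\bar G(t)$ for all $t\ge b$, and so $m_n(2^j)\le2^{-jq}$ for all integers $j\ge0$. Given $z\ge2$, choose $j$ with $2^{j+1}\le z<2^{j+2}$. The definition of $Z_n$ and \eqref{eq:switch} yield
\[
\pr(Z_n>z)\le\pr\big(X_n(V)>2^j\big)=\pr\big(V<N_n(2^j)\big)\le m_n(2^j)\le(4/z)^q. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let
\[
d(z,y):=\max_{\gamma\in\Gamma}|S(F_\gamma,z)-S(F_\gamma,y)|,\qquad \Delta_n:=d(Z_n,Y^\circ).
\]
The score is uniformly continuous on compact sets, so $d$ is continuous, and Lemma~\ref{lem} gives $\Delta_n\topr d(Y^\circ,Y^\circ)=0$. Put $p=(1-\delta)/\gamma_G$, and choose $r>1$ and $q$ with $rp<q<1/\gamma_G$. By \eqref{eq:envelope}, $\Delta_n\le AZ_n^p+A(Y^\circ)^p$, which is bounded in $L^r$ for large $n$ by \eqref{eq:tail}. Uniform integrability thus gives $\E[\Delta_n]\to0$, while \eqref{eq:coupling} gives
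\begin{equation}\label{eq:uniform}
\sup_{\gamma\in\Gamma}|S_k(\gamma)-M(\gamma)|\le\E_V[\Delta_n]\qquad\text{on }B_n .
\end{equation}

Fix $\varepsilon>0$. The function $M$ is continuous by dominated convergence, and $\gamma_G$ is its only maximizer by strict propriety. As $\Gamma$ is compact, there is $\eta>0$ such that $M(\gamma_G)-M(\gamma)\ge\eta$ whenever $\gamma\in\Gamma$ and $|\gamma-\gamma_G|\ge\varepsilon$. On $B_n$, the inequality $S_k(\hat\gamma_k)\ge S_k(\gamma_G)$ and \eqref{eq:uniform} imply $M(\gamma_G)-M(\hat\gamma_k)\le2\E_V[\Delta_n]$. By Markov's inequality,
\[
\pr\big(|\hat\gamma_k-\gamma_G|\ge\varepsilon\big)\le\pr(B_n^c)+\frac{2}{\eta}\,\E[\Delta_n]\to0. \qedhere
\]
\end{proof}

\subsection{Fixed Forecasts and Heterogeneous Scaling}\label{sec:further}

The same argument returns the result from which the original proof starts, namely \cite[Theorem~2.1]{Segers} as restated in \cite[Theorem~4]{BO}.

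\begin{corollary}[Segers]
Assume \eqref{eq:RV}. Fix $F$, and suppose that $z\mapsto S(F,z)$ is measurable and a.e.\ continuous on $[1,\infty)$, with $|S(F,z)|\le Az^{(1-\delta)/\gamma_G}$ for some $A>0$ and $\delta\in(0,1)$. Then
\[
\frac1k\sum_{i=1}^kS\left(F,\frac{Y_{n,n-i+1}}{Y_{n,n-k}}\right)\topr\E[S(F,Y^\circ)].
\]
\end{corollary}

\begin{proof}
Take $\Delta_n:=|S(F,Z_n)-S(F,Y^\circ)|$. Since $Y^\circ$ has a density, it is almost surely a continuity point of $S(F,\cdot)$, so $\Delta_n\topr0$. The same $L^r$ bound as above gives $\E[\Delta_n]\to0$. On $B_n$, the average differs from $\E[S(F,Y^\circ)]$ by at most $\E_V[\Delta_n]$, and Markov's inequality applies.
\end{proof}

The simulations in \cite[Section~5.2]{BO} multiply the observations by deterministic factors in $[1,2]$, a case outside the theory of that paper. It can be handled by passing to the average distribution, as Einmahl and He \cite{EH} do for the Hill estimator.

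\begin{corollary}
Theorem~\ref{thm:main} remains true if the $n$th sample is $Y_i=c_{n,i}W_i$, $i\le n$, where the $W_i$ are i.i.d.\ with distribution function $G$ and the $c_{n,i}$ are deterministic numbers in a fixed interval $[1,C]$.
\end{corollary}

\begin{proof}
In the definitions of $b$ and $m_n$, replace $\bar G$ by $\bar G_n(t):=n^{-1}\sum_{i=1}^n\bar G(t/c_{n,i})$. Since $\bar G_n\ge\bar G$ on $(0,\infty)$, we still have $b\to\infty$. By independence, $N_n(x)$ still has mean $m_n(x)$ and variance at most $m_n(x)/k$. The ratio $\bar G_n(tx)/\bar G_n(t)$ is a weighted average of ratios $\bar G(sx)/\bar G(s)$ with $s\ge t/C$. For each $x>0$, it therefore tends to $x^{-1/\gamma_G}$ uniformly in $t\ge b$. The proof of Lemma~\ref{lem} uses \eqref{eq:RV} only in this form, and the proof of Theorem~\ref{thm:main} uses the law of the sample only through that lemma.
\end{proof}

\section{Concluding Remarks}

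Consistency of score optimization comes down to two facts about a randomly selected normalized order statistic: it converges in probability to a Pareto variable, and its tail obeys a power bound. Both follow from the counting identity \eqref{eq:switch}. The joint law of the order statistics is never needed, and ties require no separate treatment.

The argument is of first order only. It does not address the asymptotic normality of empirical scores, which \cite[Theorem~5]{BO} quotes from \cite{Segers} under a second-order condition and which plays no part in Theorem~\ref{thm:main}.

\end{document}
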